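# How Well Can Attribute Peculiarity Order Records? Limits of the Local Peculiarity Factor and a Nearly Optimal Rank Rule

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The local peculiarity factor (LPF) scores a record by a weighted sum of one-dimensional nearest neighbor scores. Its theory covers the summands but not the sum. We study the sum at the population level, for $m$ independent attributes with continuous, positive, symmetric, strictly unimodal densities and finite moments. Every summand then orders its own attribute perfectly. Accuracy is measured by Kendall's tau against the joint density.

For power distances with exponents bounded away from zero, we prove that the worst-case accuracy of the record LPF is exactly $1/m$ when all its parameters are tuned to the distribution. This holds even for identically distributed attributes. We then ask how much a rule that sees only the attribute ranks can guarantee. For identically distributed attributes and all sufficiently large $m$, the answer lies between $0.900/\sqrt{\ln m}$ and $0.908/\sqrt{\ln m}$. The lower bound is achieved by an explicit rule, simultaneously against every symmetric monotone function of the ranks that has no atoms. If the attributes may have different distributions, the answer is of order $1/\sqrt m$.

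**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Data mining; G.3 [Probability and Statistics]: Nonparametric statistics

**General Terms:** Theory

**Keywords:** local peculiarity factor, Kendall's tau, rank aggregation, maximin rule, outlier detection

## 1. INTRODUCTION

Many outlier detectors examine one attribute at a time and then combine the results. Such detectors are fast and easy to interpret. Their output, however, is an ordering of whole records, so a guarantee for each attribute is useful only to the extent that it survives the combination.

Yang, Zhong, Yao and Wang [19] introduced the local peculiarity factor (LPF) for this purpose. According to their theorems, the attribute LPF orders the points of a normal distribution exactly by density, and those of more general distributions up to a tolerance $\epsilon$. They argue that accurate attribute scores can simply be added with weights, and they measure the agreement between a score and a density by Kendall's tau. All these guarantees are ordinal and concern a single attribute. We ask what they are worth for records.

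Several lines of work come close to this question. Up to normalization, the attribute LPF is a power of the distance to a measure [4]. Gu, Akoglu and Rinaldo [9] analyze that distance as an outlier score, but in the full space rather than attribute by attribute. The detector ECOD [13] adds logarithms of attribute tail probabilities, as in Fisher's method of combining p-values. Kendall's tau has been computed for particular symmetric statistics, notably order statistics [2, 8, 16]. Quantitative correlation inequalities [5, 11, 17] bound the covariance of monotone events from below. Their universal bounds for correlation with majority are of order $m^{-1/2}$, up to logarithms.

The closest precedent is due to Abelson and Tukey [1]. They found the linear contrast whose smallest Pearson correlation with a monotone sequence of length $m$ is largest, and this correlation has order $1/\sqrt{\ln m}$. Our main result is a nonlinear counterpart. The target can be any symmetric monotone function without atoms, the competing rules are arbitrary, and agreement is measured by Kendall's tau. We know of no earlier bound of this order in that setting.

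We first construct a distribution on which every attribute LPF is perfect, while no tuning of the record LPF does appreciably better than keeping a single attribute. We then show that, for identically distributed attributes, the same ordinal information supports accuracy of order $1/\sqrt{\ln m}$ in place of $1/m$. We determine the best asymptotic constant to within one percent.

Section 2 states the results. Section 3 compares several scores on the constructed distribution, and Section 4 concludes. The proofs are in the Appendix.

## 2. FROM ATTRIBUTES TO RECORDS

Let $\mathcal P$ be the class of densities on $\mathbb R$ that are continuous, positive, even and strictly decreasing in $|x|$, and have finite moments of all orders. Throughout, $m\ge2$, and a record $X=(X_1,\dots,X_m)$ has independent attributes with densities $p_1,\dots,p_m\in\mathcal P$. Its true peculiarity is
$$G=-\sum_{j=1}^m\ln p_j(X_j).$$
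A prime on a random variable denotes its value for an independent second record. The standard normal distribution function and density are $\Phi$ and $\varphi$.

### 2.1 The Record LPF

We use the population forms of the definitions in [19].

**DEFINITION 1.** *For $p\in\mathcal P$ and $0<\theta<1$, let $r_\theta(x)$ be the radius of the interval centered at $x$ that has probability $\theta$. Put $r_1(x)=\infty$. The attribute LPF with exponent $\alpha>0$ and neighborhood mass $c\in(0,1]$ is*
$$\ell(x)=\int_{|y-x|\le r_c(x)}|y-x|^\alpha p(y)\,dy=\int_0^c r_\theta(x)^\alpha\,d\theta. \tag{1}$$
*The record LPF is $LPF=\sum_j\beta_j\ell_j(X_j)$, where $\beta_j\ge0$ and $\ell_j$ is formed from $p_j,\alpha_j,c_j$.*

**DEFINITION 2.** *Kendall's tau of two scores is*
$$\tau(A,B)=E[\operatorname{sgn}(A-A')\operatorname{sgn}(B-B')],\qquad \operatorname{sgn}0=0.$$
*The accuracy of a score $F$ is $\tau(F,G)$.*

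For $x,r>0$, the probability of $[x-r,x+r]$ has derivative $p(x+r)-p(x-r)<0$ in $x$. Hence $r_\theta(x)$ for $\theta<1$, and therefore $\ell(x)$, are strictly increasing in $|x|$. On $\mathcal P$, every attribute LPF thus orders its attribute perfectly. The sum behaves very differently.

**THEOREM 1.** *Fix $m\ge2$ and $\alpha_0>0$.*

*(i) For all $p_1,\dots,p_m\in\mathcal P$, some record LPF with only one nonzero weight has accuracy at least $1/m$.*

*(ii) For every $\delta>0$ there is $p\in\mathcal P$ such that, when $p_1=\dots=p_m=p$,*
$$\tau(LPF,G)\le\frac1m+\delta$$
*simultaneously for all $\beta_j\ge0$, $c_j\in(0,1]$ and $\alpha_j\ge\alpha_0$.*

In (ii) the distribution is chosen first, so even full knowledge of it does not help in choosing the parameters. It comes from the following family.

**EXAMPLE 1.** *Let $\gamma$ be continuous and strictly decreasing on $[0,1]$, and let $\lambda>0$. For $0<u\le1$ put*
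$$Q(u)=\int_u^1e^{\lambda\gamma(s)}\frac{ds}{s},\qquad p(\pm Q(u))=\frac u2\,e^{-\lambda\gamma(u)}. \tag{2}$$
*This is the density of $\pm Q(U)$, with a fair sign and a uniform $U$. Since $Q(u)$ has order $\ln(1/u)$ near zero, $p\in\mathcal P$. Theorem 1(ii) uses $\gamma(u)=-e^{Ku}$, with $K$ large and then $\lambda$ large.*

With this choice, the joint density is governed by the most typical attribute of a record. The record LPF is governed by its largest summand.

### 2.2 Rank Rules

We next keep only the order produced by each attribute LPF.

**DEFINITION 3.** *The rank of a value $x$ of attribute $j$ is*
$$u_j(x)=P(\ell_j(X_j)\ge\ell_j(x))=P(|X_j|\ge|x|).$$
*Write $U_j=u_j(X_j)$. A rank rule is a score $F(U_1,\dots,U_m)$, where $F$ is measurable and does not depend on the densities. Define*
$$V_m=\sup_F\ \inf_{p_1=\dots=p_m\in\mathcal P}\tau(F,G),\qquad W_m=\sup_F\ \inf_{p_1,\dots,p_m\in\mathcal P}\tau(F,G).$$

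The $U_j$ are independent and uniform, and small ranks are peculiar. Rank rules describe what can be obtained from ordinal guarantees alone. Some such restriction is necessary, because a rule that knows the numerical densities can output $G$ itself.

Our rule groups the sorted ranks into blocks. For $m\ge8$ put
$$\nu_0=\lfloor(\ln m)^{1/4}\rfloor,\qquad \nu_1=\lfloor\sqrt{m/2}\rfloor-1,\qquad L=\nu_0^2.$$
Partition $\{1,\dots,m\}$ into intervals $I_1,I_2,\dots$, numbered from the left. The first $L$ and the last $L$ indices are singletons. The remaining blocks, called *inner*, are:

- the intervals $((\nu-1)^2,\nu^2]$ for $\nu_0<\nu\le\nu_1$;
- their mirror images under $l\mapsto m+1-l$;
- the middle interval $(\nu_1^2,m-\nu_1^2]$.

Let $I_b$ have first element $l_b$ and size $n_b$. Put $s_i=(\sum_{l=i}^m l^{-2})^{1/2}$ and
$$a_b=2\ \text{ for singletons},\qquad a_b=\left(\frac{s_{l_b}-s_{l_{b+1}}}{s_{l_b}+s_{l_{b+1}}}\right)^{1/2}\ \text{ for inner blocks}. \tag{3}$$

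**DEFINITION 4.** *Let $U_{(1)}\le\dots\le U_{(m)}$ be the sorted ranks, and let $U_{(m+1)}=1$. Let $\Gamma_n$ be the distribution function of a sum of $n$ independent standard exponential variables. The rank peculiarity factor is*
$$RPF=\sum_b a_b\,\Phi^{-1}(\Gamma_{n_b}(S_b)),\qquad S_b=\sum_{l\in I_b}l\ln\frac{U_{(l+1)}}{U_{(l)}}. \tag{4}$$

**THEOREM 2.** *Let $\mathcal T_m$ consist of all scores $T(U_1,\dots,U_m)$ that are symmetric, nonincreasing in each rank, and have a distribution without atoms. As $m\to\infty$,*
$$\inf_{T\in\mathcal T_m}\tau(RPF,T)\ge\frac{2\sqrt2/\pi-o(1)}{\sqrt{\ln m}}.$$

For identically distributed attributes, $G\in\mathcal T_m$. The class also contains nonadditive targets, such as the negatives of all order statistics and of the Simes statistic. Yet the additive targets $G$ alone prevent any substantial improvement.

**THEOREM 3.** *As $m\to\infty$,*
$$V_m\le\frac{C_*+o(1)}{\sqrt{\ln m}},\qquad C_*=\frac4\pi\left(\int_0^{1/2}\frac{\arcsin u}{u}\,du\right)^{1/2}.$$

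We have $2\sqrt2/\pi=0.9003\ldots$ and $C_*=0.9070\ldots$. Theorems 2 and 3 therefore give, for all sufficiently large $m$,
$$\frac{0.900}{\sqrt{\ln m}}\le V_m\le\frac{0.908}{\sqrt{\ln m}}. \tag{5}$$
The logarithm counts scales. The empirical process of $m$ ranks has on the order of $\ln m$ nearly independent scales, as is familiar from higher criticism [6], and a density may favor any one of them. Theorem 2 shows that no nonlinear symmetric monotone target is appreciably harder than these single-scale targets.

Without a common distribution, the rate is polynomial again.

**THEOREM 4.** *For every $m\ge2$, Stouffer's rule $\sum_j\Phi^{-1}(1-U_j)$ gives*
$$W_m\ge\frac2\pi\arcsin\frac1{\sqrt m}.$$
*As $m\to\infty$, $W_m\le(2+o(1))/\sqrt{3\pi m}$.*

The two constants here are $0.636\ldots$ and $0.651\ldots$.

### 2.3 Computing the RPF

The blocks and weights depend only on $m$. Algorithm 1 takes $O(m\log m)$ operations per record, counting each evaluation of $\ln$, $\Gamma_n$ or $\Phi^{-1}$ as one operation. Our guarantees concern population ranks, and we do not analyze their estimation from a sample.

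**Algorithm 1** The RPF of one record

```
Input: the ranks of the m attribute LPF values of the record.
Sort the ranks.
For each block, compute S_b by Eq. (4) and its normal score.
Return the sum of the normal scores, weighted as in Eq. (3).
```

## 3. COMPARISON ON A SYNTHETIC DISTRIBUTION

Example 1 permits exact calculations in place of experiments. Take $\gamma(u)=-e^{Ku}$, let $\lambda\to\infty$, and then let $K\to\infty$. The proof of Theorem 1 shows that, in the limit, the denser of two records is the one containing the largest of their $2m$ ranks.

**Table 1: Limiting accuracy on Example 1.**

| Score | Accuracy |
|---|---|
| Record LPF, common parameters and equal weights | $1/(2m-1)$ |
| Record LPF, best parameters with $\alpha_j\ge\alpha_0$ | $1/m$ |
| Fisher's rule $-\sum_j\ln U_j$ | $\binom{2m-2}{m-1}4^{1-m}\sim1/\sqrt{\pi m}$ |
| RPF, for sufficiently large $m$ | at least $0.9/\sqrt{\ln m}$ |

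By Eq. (7) below, the first entry is the probability that the largest and smallest of the $2m$ ranks belong to the same attribute. It agrees with the known tau between a sample's minimum and maximum [16]. The second entry follows from the proof of Theorem 1.

For the third entry, condition on the largest rank $M$. The other $2m-1$ values of $-\ln(U/M)$ are independent standard exponentials. Fisher's rule is correct when a sum of $m$ of them exceeds the sum of the other $m-1$. This has probability $P(\mathrm{Bin}(2m-2,\frac12)\ge m-1)$, which gives the stated tau. The last entry follows from Theorem 2.

## 4. CONCLUSIONS

For independent attributes from $\mathcal P$ and exponents bounded away from zero, the tuned record LPF guarantees accuracy exactly $1/m$, although each summand is perfect. The best guarantee from attribute ranks has order $1/\sqrt m$ in general and $1/\sqrt{\ln m}$ for identically distributed attributes.

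The gap of less than one percent in Eq. (5) remains open. The RPF was designed to attain an asymptotic constant. Our error terms decay slowly, and we claim neither that it is monotone in each rank nor that it is preferable for moderate $m$.

## APPENDIX

### A. The Record LPF

**LEMMA 1.** *Fix $\gamma$ in Example 1, $\alpha_0>0$ and $0<u<u_0<1$. Put $v(x)=\ell(x)-\ell(0)$. As $\lambda\to\infty$, $v(Q(u_0))/v(Q(u))\to0$, uniformly in $c\in(0,1]$ and $\alpha\ge\alpha_0$.*

*Proof.* For $0<s<t<1$, we have $Q(t)\le e^{\lambda\gamma(t)}/t$ and $Q(s)\ge\frac{t-s}2e^{\lambda\gamma((s+t)/2)}$. Together with Eq. (2), this gives
$$Q(s)/Q(t)\to\infty,\qquad p(Q(t))/p(Q(s))\to\infty. \tag{6}$$
Choose $u<u_2<u_1<u_0$. Put $x=Q(u_0)$, $y_1=Q(u_1)$, $y_2=Q(u_2)$ and $y=Q(u)$, so that $x<y_1<y_2<y$.

*Case 1: $c\le1-u_1$.* Let $\theta\le c$. An interval centered at $x$ either contains $[-y_1,y_1]$, which has probability $1-u_1$, or has its left half inside $[-y_1,y_1]$. Hence $r_\theta(x)\le\theta/p(y_1)$. Since $y-y_2\ge(u_2-u)/(2p(y_2))$, we also have
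$$r_\theta(y)\ge\min\left\{y-y_2,\frac{\theta}{2p(y_2)}\right\}\ge\frac{\theta(u_2-u)}{2p(y_2)}.$$
By Eqs. (1) and (6),
$$\frac{v(x)}{v(y)}\le\frac{\ell(x)}{\ell(y)}\le\left(\frac{2p(y_2)}{(u_2-u)p(y_1)}\right)^\alpha\to0$$
uniformly in $\alpha\ge\alpha_0$.

*Case 2: $c>1-u_1$.* Put $a=r_c(x)\ge r_c(0)\ge y_1$ and $\psi(t)=\min(|t|,a)^\alpha$. If $c<1$, then for every $w$,
$$\int\psi(w-t)p(t)\,dt=\int_0^1\min(r_\theta(w),a)^\alpha d\theta\le\ell(w)+(1-c)a^\alpha,$$
with equality at $w=x$. If $c=1$, the left side equals $\ell(w)$. In both cases the function $D(w)=\int[\psi(w-t)-\psi(t)]p(t)\,dt$ satisfies
$$v(x)\le D(x),\qquad v(y)\ge\ell(y_1)-\ell(x)\ge D(y_1)-D(x).$$
It remains to show that $D(y_1)/D(x)\to\infty$ uniformly.

The density $p$ is a mixture of uniform densities on intervals $[-b,b]$. It therefore suffices to treat, uniformly in $b$,
$$D_b(w)=\int_{-b}^b[\psi(w-t)-\psi(t)]\,dt.$$
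Its derivative $\psi(w+b)-\psi(w-b)$ is nonnegative for $w\ge0$ and nondecreasing on $[0,b]$. Put $z=\sqrt{xy_1}$ and $M=z/x=y_1/z$. By Eq. (6), $M\to\infty$.

If $b\ge z$, convexity on $[0,b]$ gives $D_b(y_1)\ge D_b(z)\ge MD_b(x)$. If $b<z$, then
$$D_b(x)\le2b(2z)^\alpha,\qquad D_b(y_1)\ge2b[(y_1-z)^\alpha-z^\alpha].$$
For $M\ge3$ it follows that $D_b(y_1)\ge[((M-1)/2)^{\alpha_0}-1]D_b(x)$. ∎

**The Proof of Theorem 1:** Put $\varepsilon_j=\operatorname{sgn}(U_j'-U_j)$. Given the unordered pairs $\{U_j,U_j'\}$, these signs are independent and uniform.

(i) Under this conditioning, $f=\operatorname{sgn}(G-G')$ is almost surely an odd, nondecreasing, $\pm1$-valued function of the signs. By monotonicity, $E[\varepsilon_jf]$ is the probability that flipping $\varepsilon_j$ changes $f$. By the Poincaré inequality on the cube, these probabilities sum to at least $\operatorname{Var}f=1$. Averaging gives $\sum_j\tau(\ell_j(X_j),G)\ge1$.

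(ii) Use Example 1 with $\gamma(u)=-e^{Ku}$. Then $G/\lambda\to-\sum_je^{KU_j}$ as $\lambda\to\infty$. Let $I$ be the attribute containing the largest of the $2m$ ranks. Fix $K$ so large that, for all large $\lambda$,
$$P(\operatorname{sgn}(G-G')\ne\varepsilon_I)\le\delta/4.$$

We may assume that some weight is positive. Put $v_j=\ell_j-\ell_j(0)$, $A_j=\beta_jv_j(Q(U_j))$ and $A_j'=\beta_jv_j(Q(U_j'))$. Fix an integer $n\ge3$. By Lemma 1, once $\lambda$ exceeds a bound independent of the parameters, $v_j\circ Q$ drops by a factor greater than $(2m)^2$ between consecutive points of $\{1/n,\dots,(n-1)/n\}$. Hence, for every $s>0$,
$$P(s/(2m)\le A_j\le2ms)\le2/n.$$

The $2m$ variables $A_j,A_j'$ are independent. Outside an event of probability at most $4m^2/n$, the largest of them therefore exceeds $2m$ times each of the others. In that case $\operatorname{sgn}(LPF-LPF')=\varepsilon_J$, where $J$ is the almost surely unique index maximizing $\max(A_j,A_j')$. Choose $n\ge16m^2/\delta$. Since $I$ and $J$ depend only on the unordered pairs, $E[\varepsilon_I\varepsilon_J]=P(I=J)$. Thus
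$$|\tau(LPF,G)-P(I=J)|\le\delta. \tag{7}$$

Harris's inequality [10] says that an increasing and a decreasing event of independent real variables have nonpositive covariance. The event $\{I=j\}$ is increasing in $U_j,U_j'$ and in the negatives of all other ranks. The event $\{J=j\}$ is decreasing in these variables. Hence $P(I=J=j)\le P(J=j)/m$, and summing over $j$ gives $P(I=J)\le1/m$. ∎

### B. The Guarantee for the RPF

We use the Gaussian isoperimetric inequality of Sudakov–Tsirelson and Borell [3]: the closed $s$-neighborhood of a set of standard Gaussian measure $\Phi(t)$ has measure at least $\Phi(t+s)$.

We also use two standard facts about tau (see [14, Chapter 5]). For fixed continuous marginals, tau is nondecreasing in the joint survival function. For a normal pair with correlation $\rho$, it equals $\frac2\pi\arcsin\rho$.

**LEMMA 2.** *Let $(Z,W)$ be standard Gaussian in $\mathbb R\times\mathbb R^n$, and let $\Lambda>0$. Write $(z,w)\preceq(\tilde z,\tilde w)$ if $\tilde z-z\ge\Lambda|\tilde w-w|$. Suppose that $T(Z,W)$ has no atoms and that $T$ is $\preceq$-nondecreasing on a set $\Omega$ of probability at least $1-\epsilon$. Then*
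$$\tau(Z,T)\ge\frac2\pi\arctan\frac1\Lambda-4\epsilon.$$

*Proof.* After composing $T$ with its distribution function, we may assume it is uniform on $[0,1]$.

First let $\Omega$ be the whole space. Fix $0<u<1$ and put $h(w)=\inf\{z:T(z,w)>u\}$. Monotonicity gives $h(\tilde w)\le h(w)+\Lambda|\tilde w-w|$. The set $\{T>u\}$ is neither empty nor the whole space, so $h$ is finite and $\Lambda$-Lipschitz. That set lies between $\{z>h(w)\}$ and $\{z\ge h(w)\}$.

Put $H(z)=P(h(W)\le z)$. Isoperimetry gives
$$H(z+s)\ge\Phi(\Phi^{-1}(H(z))+s/\Lambda),\qquad s>0. \tag{8}$$
Compare $T$ with $T_*=\Phi((Z+\Lambda W_1)/\sqrt{1+\Lambda^2})$. The function $H_*(z)=P(T_*>u\mid Z=z)$ satisfies Eq. (8) with equality. So if $H\ge H_*$ at one point, the same holds at all larger points. Both functions have integral $1-u$ against $\varphi$. Hence $\int_z^\infty(H-H_*)\varphi\ge0$, that is,
$$P(Z>z,T>u)\ge P(Z>z,T_*>u)$$
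for all $z,u$. Therefore $\tau(Z,T)\ge\tau(Z,T_*)=\frac2\pi\arctan(1/\Lambda)$.

For general $\Omega$, put $\bar T(x)=\sup\{T(y):y\in\Omega,\ y\preceq x\}$, with $\sup\emptyset=0$. This function is $\preceq$-nondecreasing and agrees with $T$ on $\Omega$. It is Lebesgue measurable by the above description of level sets. For $\eta>0$, the function $\bar T+\eta z$ is strictly increasing in $z$, so it has no atoms and the first part applies. Let $\eta\to0$. The signs of its differences converge almost surely to those of $T$ when both copies lie in $\Omega$. This event has probability at least $1-2\epsilon$. ∎

**The Proof of Theorem 2:**

*Step 1: Gaussian coordinates.* By Rényi's representation [15], the variables $E_l=l\ln(U_{(l+1)}/U_{(l)})$ are independent standard exponentials, and
$$Y_i:=-\ln U_{(i)}=\sum_{l\ge i}E_l/l.$$
Every $T\in\mathcal T_m$ is a nondecreasing function of $(Y_1,\dots,Y_m)$.

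Put $\Psi_n=\Gamma_n^{-1}\circ\Phi$. Take independent standard Gaussians $\zeta_b\in\mathbb R$ for all blocks and $g_l\in\mathbb R^2$ for all indices in inner blocks. Write $g^b=(g_l)_{l\in I_b}$. Put $D_l=|g_l|^2/|g^b|^2$ for $l$ in an inner block $I_b$, and $D_l=1$ for singletons.

A sum of independent standard exponentials is independent of their proportions. We may therefore realize the $E_l$ as
$$S_b=\Psi_{n_b}(\zeta_b),\qquad E_l=S_bD_l\quad(l\in I_b).$$
In the coordinates $\omega=(\zeta,g)$, we have $RPF=\langle a,\zeta\rangle$.

*Step 2: estimates.* All $o(1)$ terms below refer to $m\to\infty$ and are uniform over blocks and indices. None depends on $T$.

The middle block has size between $4\nu_1+2$ and $8\nu_1+8$. The other inner blocks have size $2\nu-1$, with at least $(\nu-1)^2$ indices on each side. Thus every inner block has $n_b>2\nu_0$ and $n_b=o(d_b)$, where $d_b=\min(l_b,m+1-l_{b+1})$.

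Put $\mu_b=(\sum_{l\in I_b}l^{-2})^{1/2}$. The $d_b$ indices following $I_b$ show that $s_{l_{b+1}}^2\ge d_b/(9l_b^2)$ for large $m$. Hence, for inner blocks,
$$\mu_b=(1+o(1))\frac{\sqrt{n_b}}{l_b},\qquad \mu_b=o(s_{l_{b+1}}),\qquad a_b\mu_b=s_{l_b}-s_{l_{b+1}}. \tag{9}$$
Since $(x-1)/(x+1)\le\frac12\ln x$ for $x\ge1$, telescoping gives
$$|a|^2\le8L+\frac12\ln\frac{s_{L+1}}{s_{m-L+1}}\le\left(\frac12+o(1)\right)\ln m. \tag{10}$$

Next, as $n\to\infty$ and uniformly for $|z|\le n^{1/10}$,
$$\frac{d}{dz}\Psi_n(z)=(1+o(1))\sqrt n,\qquad \Psi_n(z)\le2n. \tag{11}$$
To see this, write $\Psi_n(z)=n+x\sqrt n$. On $[-2n^{1/10},2n^{1/10}]$, both tails of the standardized gamma distribution are uniformly $1+o(1)$ times the normal tails, by Cramér's theorem [7, §XVI.7]. The same holds for its density $f_n$, by Stirling's formula. The normal hazard rate at $t\ge-1$ is at least a constant times $1+|t|$, so the tail comparison gives $(1+|z|)|x-z|\to0$. The derivative $\sqrt n\,\varphi(z)/f_n(x)$ is therefore as stated.

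Let $\Omega$ be the event that:

- $|\zeta_b|\le n_b^{1/10}$ and $|g^b|^2\ge n_b$ for every inner block;
- at least half of the last $L$ singletons have $\zeta_b\ge-1$.

Each inner block size occurs at most three times, $|g^b|^2$ is chi-square with $2n_b$ degrees of freedom, and $\Phi(1)>1/2$. Chernoff bounds give, for an absolute constant $\kappa>0$,
$$P(\Omega^c)\le3\sum_{n>2\nu_0}\left(2e^{-n^{1/5}/2}+e^{-\kappa n}\right)+e^{-\kappa L}=o(1/\sqrt{\ln m}). \tag{12}$$

*Step 3: monotonicity along a cone.* Fix $0<\delta<1$. Let $\omega,\tilde\omega\in\Omega$, and let $\Delta$ denote the value at $\tilde\omega$ minus the value at $\omega$. Suppose that, for some $t\ge0$ and some vector $y$,
$$\Delta\zeta=ta+y,\qquad |y|^2+|\Delta g|^2\le(1-\delta)^2t^2. \tag{13}$$
We claim that $\Delta Y_i\ge0$ for all $i$, once $m$ exceeds a bound depending only on $\delta$.

For a singleton, $\Delta\zeta_b\ge t$, so its $E_l$ does not decrease. This proves the claim for $i>m-L$, and it reduces the case $i\le L$ to $i=L+1$.

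Now let $i$ lie in an inner block $b_0$. Put $\sigma=s_{l_{b_0+1}}$, $\sigma_*=s_{m-L+1}$ and $q_b=\sum_{l\in I_b,\,l\ge i}D_l/l$. Then $Y_i=\sum_{b\ge b_0}S_bq_b$, and so
$$\Delta Y_i=\sum_{b\ge b_0}(\Delta S_b)\tilde q_b+\sum_{b\ge b_0}S_b\Delta q_b.$$
We bound the first sum in (a)–(c) and the second in (d).

(a) *The last $L$ singletons.* The derivative of $\Psi_1$ is the increasing function $\varphi/(1-\Phi)$, which exceeds $1/4$ at $-1$. By the definition of $\Omega$, these singletons contribute at least $tL/(8m)$. Since $\sigma_*\le2\sqrt L/m$, this is at least $t\sigma_*$ for large $m$.

(b) *Inner blocks $b>b_0$.* Here $\tilde q_b=(1+o(1))/l_b$. By Eqs. (9) and (11) and the mean value theorem,
$$(\Delta S_b)\tilde q_b=(1+o(1))\mu_b(ta_b+y_b).$$
Over these blocks, $\sum a_b\mu_b=\sigma-\sigma_*$ and $\sum\mu_b^2\le\sigma^2$. By Cauchy–Schwarz, they contribute at least
$$t(\sigma-\sigma_*)-(1-\delta)t\sigma-o(1)t\sigma.$$

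(c) *The block $b_0$.* Here $0\le\tilde q_{b_0}\le1/l_{b_0}$. Its contribution is at least $-2\mu_{b_0}t$, and $\mu_{b_0}=o(\sigma)$.

(d) *The second sum.* Singletons contribute zero. For an inner block put $e=g^b/|g^b|$. By Cauchy–Schwarz,
$$\sum_{l\in I_b}|\Delta D_l|\le2|\Delta e|\le\frac{4|\Delta g^b|}{|g^b|}\le\frac{4|\Delta g^b|}{\sqrt{n_b}}.$$
Since $S_b\le2n_b$, it follows that $S_{b_0}|\Delta q_{b_0}|\le9\mu_{b_0}t=o(1)t\sigma$.

For inner $b>b_0$, we have $\sum_{l\in I_b}\Delta D_l=0$, and $1/l$ varies by at most $n_b/l_b^2$ on $I_b$. Hence
$$S_b|\Delta q_b|\le9(n_b/l_b)\mu_b|\Delta g^b|.$$
By Cauchy–Schwarz, these terms also sum to $o(1)t\sigma$.

Adding (a)–(d) gives $\Delta Y_i\ge(\delta-o(1))t\sigma\ge0$, as claimed.

*Step 4: conclusion.* Put $Z=RPF/|a|$, and let $W$ be the component of $\omega$ orthogonal to $(a,0)$. Take $\Lambda=|a|/(1-\delta)$. Then $\omega\preceq\tilde\omega$ implies Eq. (13) with $t=\Delta Z/|a|$. By Step 3, every $T\in\mathcal T_m$ is $\preceq$-nondecreasing on $\Omega$. Lemma 2 and Eqs. (10) and (12) give, uniformly in $T$,
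$$\tau(RPF,T)\ge\frac{(1-\delta)2\sqrt2/\pi-o(1)}{\sqrt{\ln m}}.$$
Since $\delta$ is arbitrary, the theorem follows. ∎

### C. The Limits of Rank Rules

The next lemma bounds how well one ordering can agree with many weakly dependent orderings. Its proof combines Hoeffding's decomposition, the dyadic argument for triangular truncation (compare [12]), and Bernstein's blocking method.

**LEMMA 3.** *Fix $0\le\rho<1$, and consider a sequence of models with $N\to\infty$. In each model, $\xi_1,\dots,\xi_N$ are real functions of a random element $X$. Suppose that, for $i<j$, square-integrable functions of $(\xi_1,\dots,\xi_i)$ and of $(\xi_j,\dots,\xi_N)$ have absolute correlation at most $\rho^{j-i}$. Put*
$$h_i=E[\operatorname{sgn}(\xi_i-\xi_i')\mid X],\qquad H=\sum_ih_i.$$
*If $\operatorname{Var}(H)/N\to v>0$, then*
$$\sup_F\ \min_i\ \tau(F(X),\xi_i)\le(2+o(1))\sqrt{\frac v{\pi N}}.$$

*Proof.* Breaking ties of $F$ with an independent uniform variable leaves each tau unchanged. We adjoin that variable to $X$ and assume that $F$ is uniform on $(0,1)$.

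Put $R_i=\operatorname{sgn}(\xi_i-\xi_i')-h_i+h_i'$ and $R=\sum_iR_i$. Each $R_i$ is a function of $(\xi_i,\xi_i')$ with conditional mean zero given either copy. Also $ER_i^2\le1$ and $|R_i|\le3$. We have
$$\sum_i\tau(F,\xi_i)\le E|H-H'|+|E[\operatorname{sgn}(F-F')R]|. \tag{14}$$

*The second term.* Let $P_if=E[f\mid\xi_i]-Ef$ and $C=(1+\rho)/(1-\rho)$. The correlation assumption gives $\|\sum_iP_if\|_2^2\le C\sum_i\|P_if\|_2^2$. Since $\sum_i\|P_if\|_2^2=\langle f,\sum_iP_if\rangle$, it follows that $\sum_i\|P_if\|_2^2\le C\|f\|_2^2$. Therefore
$$|E[f(X)g(X')R]|\le\sum_i\|P_if\|_2\|P_ig\|_2\le C\|f\|_2\|g\|_2. \tag{15}$$

Split $\operatorname{sgn}(F-F')$ according to the first binary digit at which $F$ and $F'$ differ. The part belonging to one digit is
$$\sum_J\left[1_{J^+}(F)1_{J^-}(F')-1_{J^-}(F)1_{J^+}(F')\right],$$
where $J$ runs over the dyadic intervals of one length and $J^-,J^+$ are its halves. By Eq. (15), this part contributes at most $C\sum_J|J|=C$ in absolute value. The first $k$ digits agree with probability $2^{-k}$. The second term of Eq. (14) is thus at most $Ck+3N2^{-k}$, which is $O(\ln N)$ for $k=\lceil\log_2N\rceil$.

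*The first term.* The $h_i$ are centered and bounded by one. Divide the indices into runs of length at most $\lfloor N^{1/3}\rfloor$, all but the last of full length, separated by gaps of length $k_0=\lfloor N^{1/6}\rfloor$. The sum of the $h_i$ over the gaps has variance $O(N^{5/6})$.

The characteristic function of the total over the runs differs from the product of the individual ones by $O(N\rho^{k_0})$. The covariances between runs total $O(N^2\rho^{k_0})$. Each run sum is bounded by $N^{1/3}=o(\sqrt N)$. Lindeberg's theorem now shows that $H/\sqrt N$ converges in distribution to a centered normal variable with variance $v$.

The second moments are bounded, so $E|H-H'|/\sqrt N\to2\sqrt{v/\pi}$. Dividing Eq. (14) by $N$ finishes the proof. ∎

**The Proof of Theorem 3:** Fix $\eta>0$. For the integers $i$ with $|i|\eta\le\ln m-4\ln\ln m$, put
$$\theta_i=\frac{e^{i\eta}}{1+e^{i\eta}},\qquad \xi_i=\#\{j:U_j\le\theta_i\}.$$
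There are $N\sim2\ln m/\eta$ such indices, and $\operatorname{Var}\xi_i\ge(\ln m)^4/4$.

*Each count is a limit of targets.* Fix $m$ and $i$. In Example 1, take $\lambda=n$ and continuous strictly decreasing functions $\gamma_n$ that tend to $1_{\{u\le\theta_i\}}$ for $u\ne\theta_i$. Then $G/n\to\xi_i$ almost surely. Hence every rank rule satisfies
$$\inf_p\tau(F,G)\le\tau(F,\xi_i)+P(\xi_i=\xi_i'). \tag{16}$$
The largest atom of a binomial distribution is at most a constant divided by its standard deviation. So the last term is $O((\ln m)^{-2})$.

*The counts are weakly dependent.* For $i<k$, the indicators $1_{\{U_1\le\theta_i\}}$ and $1_{\{U_1\le\theta_k\}}$ have correlation $\rho^{k-i}$, where $\rho=e^{-\eta/2}$. As they are binary, this is also their maximal correlation. By Witsenhausen's theorem [18], the maximal correlation between two vectors formed from independent copies of a pair equals that of one pair. Functions of $\xi_i$ and of $\xi_k$ therefore have absolute correlation at most $\rho^{k-i}$. The counts form a Markov chain, so the bound extends to functions of the whole past and future, as Lemma 3 requires.

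*The variance.* Fix a lag $k$. Along any sequence of admissible indices $i=i(m)$, Lindeberg's theorem shows that the standardized pair $(\xi_i,\xi_{i+k})$ converges to a standard normal pair $(Z_1,Z_2)$ with correlation $\rho^{|k|}$. As a function of the standardized count, $h_i$ converges uniformly to $2\Phi-1$. Hence, uniformly in $i$,
$$E[h_ih_{i+k}]\to E[(2\Phi(Z_1)-1)(2\Phi(Z_2)-1)]=\frac2\pi\arcsin\frac{\rho^{|k|}}2.$$
For the equality, write the expectation as $E[\operatorname{sgn}(Z_1-Z_3)\operatorname{sgn}(Z_2-Z_4)]$, with further independent standard normals $Z_3,Z_4$.

Since $|E[h_ih_{i+k}]|\le\rho^{|k|}$, dominated convergence gives
$$\frac{\operatorname{Var}H}N\to v_\eta=\frac2\pi\sum_{k\in\mathbb Z}\arcsin\frac{e^{-|k|\eta/2}}2.$$
Lemma 3 and Eq. (16) now yield
$$\limsup_{m\to\infty}V_m\sqrt{\ln m}\le\sqrt{2\eta v_\eta/\pi}.$$
As $\eta\to0$, the Riemann sums converge:
$$\eta v_\eta\to\frac4\pi\int_0^\infty\arcsin\frac{e^{-t/2}}2\,dt=\frac8\pi\int_0^{1/2}\frac{\arcsin u}u\,du.$$
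The bound therefore tends to $C_*$. ∎

**The Proof of Theorem 4:** The variables $\zeta_j=\Phi^{-1}(1-U_j)$ are independent standard normals, and $G$ is increasing in each of them. Put $Z=\sum_j\zeta_j/\sqrt m$. A vector $w$ whose coordinates sum to zero has $|w_j|\le\sqrt{(m-1)/m}\,|w|$. The order in Lemma 2 with $\Lambda=\sqrt{m-1}$ therefore implies the coordinatewise order. That lemma, with $\epsilon=0$, gives
$$\tau(Z,G)\ge\frac2\pi\arctan\frac1{\sqrt{m-1}}=\frac2\pi\arcsin\frac1{\sqrt m}.$$

For the upper bound, give attribute $j$ the density of Example 1 with $\gamma(u)=-u$, and keep the other densities fixed. As $\lambda\to\infty$, $G/\lambda\to-U_j$. The worst-case accuracy of a rank rule $F$ is thus at most $\min_j\tau(F,-U_j)$. Apply Lemma 3 with $\xi_j=-U_j$, $N=m$, $\rho=0$ and $v=\operatorname{Var}(1-2U_1)=1/3$. ∎
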